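# ON THE SYMMETRIZED RECURSIVE ESTIMATOR OF FOURIER COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic approximation estimator, with gains $1/j$, of $N$ Fourier coefficients of a regression function is unbiased, but it depends on the order of the $n$ observations. We study its average over all $n!$ orders, for a random design of known law and independent errors of finite positive variance. Suppose that the orthonormal functions satisfy $\sup_x\sum_{k\le N}e_k^2(x)=o(n)$. Let $\kappa$ be the largest fourth moment of a function of unit norm in their span, and let $\kappa\ln n/n\to\theta<\infty$. If $\theta<2$, the averaged estimator is mean-square consistent, uniformly on the unit ball of $L^2$. If $\theta>2$, its maximal mean-square error on that ball is $n^{\theta-2+o(1)}$. For the trigonometric system, averaging moves the threshold of mean-square consistency from $N\sim(2\ln n/\pi)^2$ to $N\sim(2/\gamma)\,n/\ln n$, where $\gamma=0.68698\ldots$ is the constant of Garsia, Rodemich and Rumsey.

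*2020 Mathematics Subject Classification:* 62G08, 62L20, 42A05.

*Key words and phrases:* Fourier coefficients, stochastic approximation, Rao–Blackwell theorem, $U$-statistics, Nikolskii constant.

## 1. Introduction

Consider the observations $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$. The points $x_i$ are drawn independently from a probability measure $\mu$ on a set $\mathcal X$, for instance the uniform distribution on an interval, and $f\in L^2(\mu)$ is unknown. The errors $\eta_i$ are i.i.d. and independent of the points, with mean zero and fixed variance $\sigma^2\in(0,\infty)$.

Let $e_1,\dots,e_N$, $N\ge2$, be bounded real functions, orthonormal in $L^2(\mu)$. Put
$$\mathbf e=(e_1,\dots,e_N)^T,\qquad c=\int f\mathbf e\,d\mu,\qquad r_N=f-\langle c,\mathbf e\rangle,\qquad p_N=\int r_N^2\,d\mu .$$
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix.

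Popiński [11] compared the empirical coefficients $\tilde c=n^{-1}\sum_i y_i\mathbf e(x_i)$ with the estimator $\hat c_n$ given by
$$\hat c_j=\hat c_{j-1}+\frac1j\big(y_j-\langle\hat c_{j-1},\mathbf e(x_j)\rangle\big)\mathbf e(x_j),\qquad \hat c_0=0.\tag{1.1}$$
Both are unbiased. For the trigonometric system with odd $N$,
$$E|\tilde c-c|^2=\frac{N(p_N+\sigma^2)}n+\frac{(N-1)|c|^2}n ,\tag{1.2}$$
and he showed that for fixed $N$ the recursion asymptotically removes the second term. For growing $N$ he obtained consistency of $\hat c_n$ when $\limsup N/(\ln n)^{1/3}<(12/\pi^2)^{1/3}$.

The order of the observations carries no information about $f$, yet $\hat c_n$ depends on it. Define
$$\bar c=\frac1{n!}\sum_{\pi}\hat c_n\big((x_{\pi(1)},y_{\pi(1)}),\dots,(x_{\pi(n)},y_{\pi(n)})\big),\qquad R(f)=E|\bar c-c|^2,$$
where $\pi$ runs over all permutations. By the Rao–Blackwell theorem, $\bar c$ is unbiased and at least as accurate as $\hat c_n$. We ask how much is gained: how many coefficients can $\bar c$ estimate?

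The answer involves the quantities
$$M=\sup_x|\mathbf e(x)|^2,\qquad \kappa=\max_{|v|=1}\int\langle v,\mathbf e\rangle^4d\mu ,$$
which satisfy $N\le M$ and $\kappa\le M$. When $M=o(n)$, there is a sharp transition at $\kappa=2n/\ln n$ (Theorems 2.5 and 2.6). For the trigonometric system it occurs at $N\approx2.911\,n/\ln n$. Below it, $R(f)$ is asymptotic to the first term of (1.2). Above it, $R(f)\to\infty$ for every $f$. We have not found $\bar c$ studied before.

The scale $n/\ln n$ is familiar from stability conditions for least squares [5]. The work closest to our method concerns higher order influence functions [12], [10], whose $U$-statistics turn out to be the components of $\bar c$; see also [9]. The variance estimates recalled in [10], where the Gram matrix is itself estimated, ask roughly for $Nk^2/n\to0$ at order $k$. Here the decisive orders are $k\asymp\ln n$, with $\kappa k/n$ of order one, and the exponential rate in $k$ must be found exactly.

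The main step is Lemma 2.3, a bound for a matrix-valued creation operator. Operators on Fock spaces are used for matrix concentration in [3]. In that subject $\kappa$ is called the weak variance, and it is known not to suffice for general coefficient matrices [2]. Our proof uses the fact that $\mathbf e\mathbf e^T$ has rank one.

## 2. Unbiasedness and mean-square error of the symmetrized estimator

Let $\nu$ be the law of one observation $\omega=(x,y)$, and regard functions of $x$ as functions of $\omega$. Put
$$G=\mathbf e\mathbf e^T,\qquad Z=I-G,\qquad w=(y-\langle c,\mathbf e\rangle)\mathbf e,\qquad L=\ln n .$$
Then $EZ=0$, $Ew=0$ and
$$W:=E|w|^2=N\sigma^2+\int r_N^2|\mathbf e|^2d\mu\le M(\sigma^2+p_N),\qquad E|Zc|^2\le M|c|^2.\tag{2.1}$$
For $g\in L^2(\nu;\mathbb R^N)$ and $1\le k\le n$ let
$$U_k[g]=\frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}Z(x_{i_k})\cdots Z(x_{i_2})\,g(\omega_{i_1}).$$
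Let $K$ be a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. It has the law of the number of cycles of a random permutation. Put $\alpha_k=P(K\ge k)$ and $\beta_k=P(K=k)$.

**Lemma 2.1.** *We have*
$$\bar c=\sum_{k=1}^n\alpha_kU_k[y\mathbf e]=c+\sum_{k=1}^n\alpha_kU_k[w]-\sum_{k=1}^n\beta_kU_k[Zc].\tag{2.2}$$

**Proof.** Step $j$ of (1.1) sends $v$ to $(1-1/j)v+(1/j)T_jv$, where $T_jv=Z(x_j)v+y_j\mathbf e(x_j)$. These maps are affine. Hence $\hat c_n$ is the mean, given the data, of the outcome of the following procedure: start at $0$, and at step $j$ apply $T_j$ with probability $1/j$, independently of the other steps.

Now permute the data at random. Given that $k$ maps are applied, they correspond to a uniformly chosen sequence of $k$ distinct observations, so the mean outcome is $\sum_{i\le k}U_i[y\mathbf e]$. This proves the first equality. The second follows from $y\mathbf e=w+c-Zc$, $U_1[c]=c$, $U_k[c]=U_{k-1}[Zc]$ and $\alpha_1=1$. ∎

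Let Sym denote averaging over all permutations of the arguments. If $Eg=0$, then the kernel
$$\psi_k=\operatorname{Sym}\big(Z(x_k)\cdots Z(x_2)g(\omega_1)\big)$$
has mean zero in each variable. Such statistics $U_k[g]$ are therefore centred, those of different orders are orthogonal, and
$$E|U_k[g]|^2=\binom nk^{-1}\|\psi_k\|^2.\tag{2.3}$$
In particular, (2.2) shows directly that $E\bar c=c$.

The next two lemmas serve to estimate $\|\psi_k\|$. Let $z$ be a Gaussian vector in $\mathbb C^D$ whose $2D$ real coordinates are independent and centred, with variance $1/2$. We use two inequalities for its law.

- Gross's inequality [8]: $E\,h^2\ln h^2\le E|\nabla h|^2$ whenever $Eh^2=1$.
- Talagrand's inequality [13]: a law with density $h^2$ relative to that of $z$ is the law of some $z'$ with $E|z'-z|^2\le E\,h^2\ln h^2$.

The entropy bound in the following proof is known for entire functions; see Carlen [4].

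**Lemma 2.2.** *Let $\Psi:\mathbb C^D\to\mathbb C^N$ be a holomorphic homogeneous polynomial of degree $d$ with $E|\Psi(z)|^2=1$. If $\Phi\ge0$ is Lipschitz with constant $\ell$, then*
$$\big(E\,\Phi^2|\Psi|^2\big)^{1/2}\le(E\Phi^2)^{1/2}+\ell\sqrt d .$$

**Proof.** Since $\Psi$ is holomorphic, almost everywhere
$$\big|\nabla|\Psi|\big|^2=\sum_a\frac{|\langle\partial_a\Psi,\Psi\rangle|^2}{|\Psi|^2}\le\sum_a|\partial_a\Psi|^2 .$$
Distinct monomials are orthogonal and $E|z_a|^{2i}=i!$, so the right-hand side has mean $d$. Thus there is a vector $z'$ with relative density $|\Psi|^2$ such that $E|z'-z|^2\le d$. Take $L^2$ norms in $\Phi(z')\le\Phi(z)+\ell|z'-z|$. ∎

**Lemma 2.3.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for all $k\ge2$ and all symmetric $\psi\in L^2(\nu^{k-1};\mathbb R^N)$,*
$$k\,\big\|\operatorname{Sym}\big(G(\omega_k)\psi(\omega_1,\dots,\omega_{k-1})\big)\big\|^2\le\big((1+\varepsilon)\kappa k+C_\varepsilon M\big)\|\psi\|^2 .$$

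**Proof.** We first treat the operator with a fixed matrix of low rank inserted. We then choose this matrix as a function of a small fraction of the variables.

*Step 1.* Let $F$ be a real symmetric matrix with $0\le F\le I$ and rank at most $m$. We claim that for $q\ge1$ and symmetric $\chi\in L^2(\nu^q;\mathbb R^N)$,
$$\Big\|\int G(\omega)F\chi(\cdot,\omega)\,d\nu(\omega)\Big\|\le\Big(\sqrt\kappa+\frac{3\sqrt M+4\sqrt{\kappa m}}{\sqrt q}\Big)\|\chi\|.\tag{2.4}$$
We bound the adjoint operator $\psi\mapsto\operatorname{Sym}(FG(\omega_q)\psi)$, which acts on symmetric functions of $q-1$ variables. By density we may assume that
$$\psi=\sum\psi_{a_1\dots a_{q-1}}\,h_{a_1}\otimes\dots\otimes h_{a_{q-1}},\qquad G=\sum_{a=1}^Dh_aA_a,$$
where $h_1,\dots,h_D$ are real orthonormal functions and the $A_a$ are real symmetric matrices.

Replacing each $h_a$ by $z_a$ turns $\psi$ into a homogeneous polynomial $\Psi$. By the symmetry of $\psi$, we have $E|\Psi|^2=(q-1)!\,\|\psi\|^2$. The same substitution turns $\operatorname{Sym}(FG\psi)$ into $FA(z)\Psi(z)$, where $A(z)=\sum_a z_aA_a$. Therefore
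$$q!\,\|\operatorname{Sym}(FG\psi)\|^2\le E\,\Phi^2|\Psi|^2,\qquad \Phi(z)=\|FA(z)\|=\|A(z)F\|.\tag{2.5}$$

Let $u,v\in\mathbb C^N$ be unit vectors. Splitting them into real and imaginary parts and using the Cauchy–Schwarz inequality, we find
$$\sum_a|u^*A_av|^2=\int|\langle u,\mathbf e\rangle|^2|\langle v,\mathbf e\rangle|^2d\mu\le\kappa.\tag{2.6}$$
So $\Phi$ and $z\mapsto|A(z)v|$ are Lipschitz with constant $\sqrt\kappa$. By Gaussian concentration they are subgaussian about their means, with variance parameter $\kappa/2$. Moreover, $E|A(z)v|^2=\int|Gv|^2d\mu\le M$.

The unit sphere of the complex range of $F$ has a $1/2$-net with at most $25^m$ points. The function $\Phi$ is at most twice the maximum of $|A(z)v|$ over this net. Hence
$$E\Phi\le2\sqrt M+2\sqrt{\kappa m\ln25},\qquad (E\Phi^2)^{1/2}\le E\Phi+\sqrt{\kappa/2}\le3\sqrt M+4\sqrt{\kappa m}.$$
Now (2.5) and Lemma 2.2, with $d=q-1$, give (2.4).

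*Step 2.* Let $u_1,\dots,u_{m+1}$ be real vectors of length at most one. Put $S=\sum_i u_iu_i^T$ and $S_i=S-u_iu_i^T$. We use the leave-one-out identity familiar from ridge regression,
$$(I+S_i)^{-1}u_i=\big(1+\langle u_i,(I+S_i)^{-1}u_i\rangle\big)(I+S)^{-1}u_i .$$
The scalar factor lies in $[1,2]$. Thus for every $v\in\mathbb R^N$,
$$\sum_{i=1}^{m+1}\langle u_i,(I+S_i)^{-1}v\rangle^2\le4\langle v,S(I+S)^{-2}v\rangle\le|v|^2.\tag{2.7}$$

*Step 3.* The operator in the lemma is the adjoint of $B\chi=\int G(\omega_k)\chi\,d\nu(\omega_k)$, defined on symmetric functions of $k$ variables. Fix $0\le m<k$. Put $u_i=\mathbf e(x_i)/|\mathbf e(x_i)|$, with $u_i=0$ if $\mathbf e(x_i)=0$, and let
$$F=F(\omega_1,\dots,\omega_m)=I-\Big(I+\sum_{i\le m}u_iu_i^T\Big)^{-1}.$$
Then $0\le F\le I$ and $F$ has rank at most $m$. Write
$$B\chi=\int G(\omega_k)F\chi\,d\nu(\omega_k)+\int G(\omega_k)(I-F)\chi\,d\nu(\omega_k).$$
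For fixed $\omega_1,\dots,\omega_m$, the function $\chi$ is symmetric in the remaining variables. So (2.4) applies to the first term with $q=k-m$.

Since $G(\omega_k)=\mathbf e(x_k)\,|\mathbf e(x_k)|\,u_k^T$, Bessel's inequality bounds the squared norm of the second term by
$$M\int\langle u_k,(I-F)\chi\rangle^2\,d\nu^k .$$
By the symmetry of $\chi$, this integral is unchanged if the role of $\omega_k$ is exchanged with that of any of $\omega_1,\dots,\omega_m$. Average over the $m+1$ choices and apply (2.7) pointwise with $v=\chi(\omega_1,\dots,\omega_k)$. This shows that the integral is at most $\|\chi\|^2/(m+1)$. Consequently,
$$\|B\|\le\sqrt\kappa+\frac{3\sqrt M+4\sqrt{\kappa m}}{\sqrt{k-m}}+\sqrt{\frac M{m+1}} .$$
Taking $m=\lfloor\delta^2k\rfloor$ with $0<\delta\le1/2$, we obtain
$$\sqrt k\,\|B\|\le(1+5\delta)\sqrt{\kappa k}+3\sqrt M/\delta .$$
Square this inequality and choose $\delta$ small in terms of $\varepsilon$. ∎

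Let $Eg=0$. The kernel $\psi_k=\operatorname{Sym}(Z(x_k)\psi_{k-1})$ is the orthogonal projection of $-\operatorname{Sym}(G(\omega_k)\psi_{k-1})$ onto the functions with mean zero in each variable. Hence (2.3) and Lemma 2.3 yield
$$E|U_k[g]|^2\le t_k\frac{\|g\|^2}n,\qquad t_k=\inf_{0<\varepsilon\le1}\ \prod_{i=2}^k\frac{(1+\varepsilon)\kappa i+C_\varepsilon M}{n-i+1},\tag{2.8}$$
where $t_1=1$. From now on $N$ and the orthonormal system may depend on $n$.

**Lemma 2.4.** *Assume that*
$$M/n\to0,\qquad \kappa\ln n/n\to\theta\in[0,\infty).\tag{2.9}$$
*Then $\sum_{k\ge1}\beta_k^2t_k\le n^{\theta-2+o(1)}$. The sum $\sum_{k\ge2}\alpha_k^2t_k$ tends to zero if $\theta<2$, and is at most $n^{\theta-2+o(1)}$ if $\theta\ge2$.*

**Proof.** Fix $\tau>\theta$ and choose $\varepsilon$ with $(1+\varepsilon)^2\theta<\tau$. By (2.9) there are nonnegative integers $s=o(L)$ such that, for large $n$ and all $i$,
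$$\frac{(1+\varepsilon)\kappa i+C_\varepsilon M}{n}\le\frac{\tau(i+s)}{(1+\varepsilon)L}.$$
By the binomial theorem,
$$\prod_{i=2}^{j+1}(i+s)=j!\binom{j+s+1}{j}\le j!\,(1+\varepsilon)^j(1+1/\varepsilon)^{s+1}.$$
The ratio $n^k(n-k)!/n!$ is at most $\mathrm e^k$ for all $k\le n$. It is at most $2$ when $k\le L^2+1$ and $n$ is large. Thus, uniformly in $j$,
$$t_{j+1}\le n^{o(1)}j!\,(\tau/L)^j\quad(j\le L^2),\qquad t_{j+1}\le n^{o(1)}j!\,(\mathrm e\tau/L)^j\quad(j<n).\tag{2.10}$$

The mean of $K-1$ lies in $[L-1,L]$. A union bound gives $\alpha_{j+1}\le L^j/j!$. For $j\ge L$, Chernoff's inequality and Stirling's formula give
$$\alpha_{j+1}\le\frac{\mathrm e}n\Big(\frac{\mathrm eL}j\Big)^j\le\frac{\mathrm e^2\sqrt j\,L^j}{n\,j!}.$$
Directly from the definition of $K$,
$$\beta_{j+1}=\frac1n\sum_{1\le i_1<\dots<i_j<n}\frac1{i_1\cdots i_j}\le\frac{(L+1)^j}{n\,j!}.\tag{2.11}$$

Write $k=j+1$ in both sums. For every $j$,
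$$\beta_{j+1}^2t_{j+1}\le\alpha_{j+1}^2t_{j+1}\le n^{o(1)}(\mathrm e\tau L)^j/j!,\tag{2.12}$$
so the terms with $j>L^2$ contribute $O(n^{-3})$. The remaining terms of the first sum, and the terms of the second with $L\le j\le L^2$, contribute at most
$$n^{-2+o(1)}\sum_{j\ge0}\frac{(\tau(L+1)^2/L)^j}{j!}=n^{\tau-2+o(1)}.$$

For the terms of the second sum with $1\le j<L$ we use $\alpha_k\le1$. Put $\delta=1/(4\theta+4)$. In the product in (2.8) with $\varepsilon=1$, the first factor is $O(M/n)$, and for large $n$ every factor with $i\le\delta L+1$ is at most $1/2$. So the range $1\le j\le\delta L$ contributes $O(M/n)$.

For $\delta L<j<L$, (2.10) gives $t_{j+1}\le n^{o(1)}(\tau/\mathrm e)^j$. This range contributes $o(1)$ if $\tau<\mathrm e$. Otherwise it contributes at most $n^{\ln\tau-1+o(1)}\le n^{\tau-2+o(1)}$. Since $\tau>\theta$ was arbitrary, the lemma follows. ∎

**Theorem 2.5.** *Assume (2.9).*

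(i) *If $\theta<2$, then uniformly in $f\in L^2(\mu)$,*
$$R(f)=(1+o(1))\frac Wn+O\big(|c|^2n^{\theta-2+o(1)}\big).$$
*In particular, $\sup_{\|f\|\le1}R(f)\to0$.*

(ii) *If $\theta>2$, then $\sup_{\|f\|\le1}R(f)=n^{\theta-2+o(1)}$.*

**Proof.** By (2.2), $\bar c-c=\xi-\zeta$, where $\xi=\sum\alpha_kU_k[w]$ and $\zeta=\sum\beta_kU_k[Zc]$. Orthogonality, (2.1) and (2.8) give
$$\frac Wn\le E|\xi|^2\le\frac Wn\Big(1+\sum_{k\ge2}\alpha_k^2t_k\Big),\qquad E|\zeta|^2\le\frac{M|c|^2}n\sum_k\beta_k^2t_k .$$
Also $\big|R(f)-E|\xi|^2\big|\le L^{-1}E|\xi|^2+(1+L)E|\zeta|^2$. Lemma 2.4 now yields (i) and the upper bound in (ii).

For the lower bound, let $v$ attain the maximum defining $\kappa$, and put $\varphi=\langle v,\mathbf e\rangle$. The Lagrange condition reads
$$\int\varphi^3\mathbf e\,d\mu=\kappa v.\tag{2.13}$$
The function $h=(1-\varphi^2)/\sqrt{\kappa-1}$ has mean zero and norm one. By (2.13), the matrix $T=\int hZ\,d\mu$ satisfies $Tv=\sqrt{\kappa-1}\,v$.

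Put $Y_k=\operatorname{Sym}(Z(x_k)\cdots Z(x_1))$. Then $E\,h(x_1)\cdots h(x_k)Y_k=T^k$, so the Cauchy–Schwarz inequality gives
$$E|Y_kv|^2\ge(\kappa-1)^k.\tag{2.14}$$

Let $\tau>0$ be any constant such that $\kappa-1\ge\tau n/L$ for large $n$, and take $j=\lfloor\tau L\rfloor$. Keeping only the indices $i\ge L^2$ in (2.11), we obtain
$$\beta_{j+1}\ge\frac1{n\,j!}\Big(\sum_{L^2\le i<n}\frac1i-\frac j{L^2}\Big)^j=n^{-1+o(1)}\frac{L^j}{j!}.$$
Therefore
$$\beta_{j+1}^2\,j!\Big(\frac{\kappa-1}n\Big)^j\ge n^{-2+o(1)}\frac{(\tau L)^j}{j!}=n^{\tau-2+o(1)}.\tag{2.15}$$

For $f=\varphi$ we have $c=v$ and $w=\eta\mathbf e$. Then $\xi$ has conditional mean zero given the design, while $\zeta$ is a function of the design. By (2.3), (2.14) and (2.15),
$$R(\varphi)\ge E|\zeta|^2\ge\beta_{j+1}^2(j+1)!\Big(\frac{\kappa-1}n\Big)^{j+1}\ge n^{\tau-2+o(1)}.$$
Let $\tau\uparrow\theta$. ∎

For systems with enough symmetry, the divergence occurs for every $f$. Call the system *invariant* if the following hold: a compact group acts continuously and transitively on $\mathcal X$, the measure $\mu$ is the invariant probability, and the $e_k$ are continuous and span an invariant subspace. The group then acts on $\mathbf e$ by orthogonal matrices. Hence $|\mathbf e(x)|^2\equiv N=M$ and $W=N(p_N+\sigma^2)$.

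**Theorem 2.6.** *Let the system be invariant and assume (2.9). Then, uniformly for $f$ in any bounded subset of $L^2(\mu)$,*
$$R(f)=\begin{cases}(1+o(1))\,N(p_N+\sigma^2)/n&\text{if }\theta<2,\\[2pt] n^{\theta-2+o(1)}&\text{if }\theta>2.\end{cases}$$
*Without assuming (2.9), we have $\inf_fR(f)\to\infty$ for invariant systems whenever $\liminf\kappa\ln n/n>2$.*

**Proof.** Let $\theta<2$. The remainder in Theorem 2.5(i) is $o(N/n)$. This is clear if $\theta=0$, and otherwise it follows from $N\ge\kappa\sim\theta n/L$. Only the lower bounds remain to be proved.

For every $f$, the difference between $\bar c$ and its conditional mean given the design is $\sum\alpha_kU_k[\eta\mathbf e]$. The symmetric kernel of $U_{j+1}[\eta\mathbf e]$ is
$$\frac1{j+1}\sum_{i=1}^{j+1}\eta_i\,Y_j\big((x_l)_{l\ne i}\big)\,\mathbf e(x_i),$$
and its summands are orthogonal. Put $Q=E\,Y_j^TY_j$. By (2.3) and $\alpha_{j+1}\ge\beta_{j+1}$,
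$$R(f)\ge\sigma^2\beta_{j+1}^2\,j!\,n^{-j-1}\operatorname{tr}Q.\tag{2.16}$$

Let $\varphi$ be as in the preceding proof. For an element $s$ of the group write $\varphi(sx)=\langle v_s,\mathbf e(x)\rangle$. Each $v_s$ is again a maximizer, so it satisfies (2.13) and (2.14). If $|b|=1$ and $u=\langle b,\mathbf e\rangle$, then
$$\kappa\langle b,v_s\rangle=\int u(s^{-1}x)\varphi^3(x)\,d\mu(x).$$
Under the Haar probability $ds$, the point $s^{-1}x$ has law $\mu$. By Minkowski's inequality, the $L^2(ds)$ norm of the right-hand side is at most $\int|\varphi|^3d\mu\le\sqrt\kappa$. Thus $\int v_sv_s^T\,ds\le I/\kappa$, and
$$\operatorname{tr}Q\ge\kappa\int\langle v_s,Qv_s\rangle\,ds\ge\kappa(\kappa-1)^j .$$

Take any $0<\tau<\liminf\kappa L/n$ and $j=\lfloor\tau L\rfloor$. The proof of (2.15) did not use (2.9), and $\kappa/n\ge\tau/L$ for large $n$. So (2.16) gives $\inf_fR(f)\ge n^{\tau-2+o(1)}$, which proves both lower bounds. ∎

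We now turn to the trigonometric system
$$1,\ \sqrt2\sin x,\ \sqrt2\cos x,\ \dots,\ \sqrt2\sin mx,\ \sqrt2\cos mx,\qquad N=2m+1,$$
with the uniform design on $[0,2\pi]$. It is invariant under rotations. Define
$$\gamma=\sup\big\{\|u*u\|_{L^2(\mathbb R)}^2:\ \|u\|_{L^2(\mathbb R)}=1,\ \operatorname{supp}u\subset[-1/2,1/2]\big\}.$$
Garsia, Rodemich and Rumsey [7] computed $\gamma=0.68698\ldots$; the numerical value is not used in our proofs. The lower bound in the next lemma is a known property of Nikolskii constants (see [6] and the references there). We include the short proofs of both bounds.

**Lemma 2.7.** *For the trigonometric system, $\kappa/N\to\gamma$ as $N\to\infty$.*

**Proof.** Rescale the period to $1$. By (2.6), allowing complex coefficients does not change $\kappa$. Let $u$ be smooth, of norm one and supported in $(-1/2,1/2)$, and put
$$\varphi(x)=N^{-1/2}\sum_{|l|\le m}u(l/N)\exp(2\pi ilx).$$
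Parseval's identity and the convergence of Riemann sums give $\|\varphi\|\to1$ and $N^{-1}\int_0^1|\varphi|^4\to\|u*u\|^2$. By density, $\liminf\kappa/N\ge\gamma$.

Conversely, by Plancherel's theorem and scaling, a function $g$ on $\mathbb R$ with $\|g\|\le1$ and spectrum in an interval of length $\lambda$ satisfies $\int|g|^4\le\gamma\lambda$. Let $\chi$ be the convolution of the indicator of $[0,1]$ with the Fejér kernel on $\mathbb R$ whose spectrum is $[-b,b]$. Then $0\le\chi\le1$ and $\sum_l\chi(x+l)=1$.

For an extremal polynomial $\varphi$, the function $g_t(x)=\varphi(x+t)\chi(x)$ has norm at most one. Its spectrum lies in an interval of length $N+2b$. Averaging $\int g_t^4$ over $t\in[0,1]$, we get
$$\kappa\int\chi^4\le\gamma(N+2b).$$
Let $N\to\infty$ and then $b\to\infty$, so that $\int\chi^4\to1$. ∎

Let us compare $\bar c$ with the original estimator. For an invariant system, $G^2=NG$ and $Gw=Nw$. Since
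$$\hat c_j-c=\big(I-G(\omega_j)/j\big)(\hat c_{j-1}-c)+w(\omega_j)/j,$$
the numbers $s_j=j^2E|\hat c_j-c|^2$ satisfy
$$s_1=(N-1)|c|^2+W,\qquad s_j=\Big(1+\frac{N-1}{(j-1)^2}\Big)s_{j-1}+W\quad(j\ge2).$$
This is the exact form of the recursive inequality in [11]. Euler's product formula gives
$$\Pi_N:=\prod_{i\ge1}\Big(1+\frac{N-1}{i^2}\Big)=\frac{\sinh(\pi\sqrt{N-1})}{\pi\sqrt{N-1}},$$
and the factors with $i\ge N$ have product at most $\mathrm e$. Hence for $N\le n$,
$$\frac{\sigma^2N\,\Pi_N}{\mathrm e\,n^2}\le E|\hat c_n-c|^2\le C(\sigma^2+\|f\|^2)\Big(\frac{N^2\Pi_N}{n^2}+\frac Nn\Big),\tag{2.17}$$
where $C$ is an absolute constant. In this range the error tends to zero if $\limsup N/(\ln n)^2<4/\pi^2$, and to infinity if $\liminf N/(\ln n)^2>4/\pi^2$.

## 3. Conclusions

The projection estimator $\bar f_N=\langle\bar c,\mathbf e\rangle$ has integrated mean-square error $E\|\bar f_N-f\|^2=R(f)+p_N$. Applying Theorem 2.6 and Lemma 2.7 along subsequences, we obtain the following.

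**Corollary 3.1.** *Consider the trigonometric system with uniform design. Let $f\in L^2(0,2\pi)$ be fixed, and let $N=N(n)\to\infty$ through odd values. If*
$$\limsup_{n\to\infty}\frac{N\ln n}n<\frac2\gamma=2.911\ldots,$$
*then*
$$E\|\bar f_N-f\|^2=p_N+(1+o(1))\frac{N\sigma^2}n\to0 .$$
*If $\liminf N\ln n/n>2/\gamma$, then $E\|\bar f_N-f\|^2\to\infty$.*

In the first case, (1.2) shows that $R(f)/E|\tilde c-c|^2\to\sigma^2/(\sigma^2+\|f\|^2)$. The advantage over the empirical coefficients, found in [11] for fixed $N$, thus persists after symmetrization throughout this range.

The mean-square errors of $\tilde c$ and $\hat c_n$ are given by the same formulae for all invariant systems, whereas that of $\bar c$ depends on the system.

- For the first $N=2^m$ Walsh functions, viewed on the dyadic group, the span consists of step functions and $\kappa=N$. The threshold is $N\sim2n/\ln n$.
- For the lacunary system $\sqrt2\sin 2^lx$, $\sqrt2\cos2^lx$, $1\le l\le N/2$, the constant $\kappa$ stays bounded. So $R(f)\sim N(p_N+\sigma^2)/n$ for all $N=o(n)$.
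- For spherical harmonics up to a given degree, and for every other invariant system, $\kappa\le N$. So the same formula holds at least when $\limsup N\ln n/n<2$.

By (2.17), approximating $\bar c$ in mean square by sampling random orders requires a number of orders that is exponential in $\sqrt N$, up to powers of $n$. Formula (2.2) and the colour-coding method of Alon, Yuster and Zwick [1] do better.

**Proposition 3.2.** *Assume (2.9) and fix $a>0$. There is a randomized unbiased estimator $c^*$, computed from the values $y_i$ and $\mathbf e(x_i)$ in $n^{O(1)}$ arithmetic operations, such that*
$$\sup_{\|f\|\le1}E|c^*-\bar c|^2=O(n^{-a}).$$

**Proof.** For $k\ge2$ we have $U_k[y\mathbf e]=U_k[w]+U_{k-1}[Zc]-U_k[Zc]$. This statistic is centred, and by (2.8) its second moment is $O(t_k+t_{k-1})$. Truncate the first sum in (2.2) at $k_0=\lceil bL\rceil$. This preserves unbiasedness. Since the $\alpha_k$ decrease, (2.12) shows that the omitted part has $L^2$ norm $O(n^{-a})$ if the constant $b$ is large enough. By (2.10), the retained statistics have second moments at most $n^{O(1)}$.

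For $k\le k_0$, colour the observations independently and uniformly with $k$ colours. In $U_k[y\mathbf e]$ keep only the tuples whose colours are distinct, and multiply by $k^k/k!\le\mathrm e^k$. The result has conditional mean $U_k[y\mathbf e]$ given the data.

This sum is computed in $O(2^knN)$ operations by recursion over sets $J$ of colours. If $J$ is a single colour, let $V(J)$ be the sum of $y_i\mathbf e(x_i)$ over the observations of that colour. Otherwise put
$$V(J)=\sum_{i:\ \mathrm{col}(i)\in J}Z(x_i)\,V\big(J\setminus\{\mathrm{col}(i)\}\big).$$
The value of $V$ on the set of all colours is the required sum.

The values of a symmetric kernel on any two subsets of an i.i.d. sample have a nonnegative expected inner product. Hence the coloured statistic has second moment at most $\mathrm e^{2k}E|U_k[y\mathbf e]|^2\le n^{O(1)}$. Averaging over polynomially many independent colourings gives the required accuracy. ∎

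The thresholds found here are properties of $\bar c$ and $\hat c_n$. They are not lower bounds for all unbiased estimators, which can also be constructed, for example, by splitting the sample. Our estimates do not decide whether $\bar c$ is consistent in the boundary case $\theta=2$.
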